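# Optimal Server Placement in One-dimensional Distributed Service Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where servers of equal capacity should be placed on a line when users appear independently of them and are then allocated at minimum total cost. We assume that the cost of a request is *S-shaped*: a nondecreasing function of distance that is first convex and then concave. This includes every power $d^\beta$ with $\beta>0$. We prove that, among all placements of a given uniform density, equidistant servers with a uniformly random offset minimize the expected cost, for every capacity and every finite set of users. More generally, equal spacing in quantiles is optimal for every non-atomic density profile. Among continuously differentiable nondecreasing costs, only the S-shaped ones have this more general property. The proof rests on two identities that split an allocation problem into residue classes. They also give an exact linear program for choosing server sites against finitely many demand scenarios. For Poisson users below capacity and power costs, the equidistant placement is the unique optimal stationary placement. With unit capacities, user density $\lambda$ and server density $\mu>\lambda$, its optimal mean squared request distance is exactly $1/(12(\mu-\lambda)^2)$.

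## 1 Introduction

The operator of a distributed service network makes two decisions. Servers are placed before the users are known, and users are later allocated to servers. Panigrahy et al. [1] studied the second decision on a line. They analyzed unidirectional policies through queueing models and computed the optimal bidirectional allocation by dynamic programming. In their simulations, equidistant servers gave shorter request distances than Poisson servers, and they recommended equal spacing for Poisson users.

We ask whether equal spacing is the best of *all* placements, and whether the answer depends on the users, the capacity or the cost.

For a single user this is an elementary question about gap lengths. With competing users it is less clear. A cluster of servers is well suited to a cluster of users. The optimal cost is a minimum over allocations, so it is not convex in the server locations. And when requests may travel both ways, the one-way queueing recursion no longer applies.

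We show that equal spacing is optimal for a class of costs containing all increasing convex and concave ones, with no statistical assumption on the users. Throughout, servers have a common capacity, are placed independently of the users, and are allocated optimally. Our contributions are as follows.

1. Two splitting identities for S-shaped costs (Theorem 1). The first turns a problem with capacity $c$ into $c$ separate problems with unit capacity.
2. A solution of the placement problem.
   - For S-shaped costs, every finite set of users and every non-atomic density profile, equal spacing in quantiles with a random offset is optimal (Theorem 2).
   - For every other continuously differentiable nondecreasing cost, this fails for some profile and two users (Theorem 3).
3. Sharper results for Poisson users below capacity.
   - An explicit penalty for any other stationary placement, which gives uniqueness for power costs (Theorem 4).
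   - The optimal mean squared request distance $1/(12(\mu-\lambda)^2)$ for unit capacities, at every load (Theorem 5).
4. A polynomial-time method for choosing sites against finitely many demand scenarios under S-shaped costs (Corollary 1).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves the splitting identities, and Section 5 applies them to placement. Section 6 treats Poisson users. Section 7 discusses a counterexample and site selection, and Section 8 concludes.

## 2 Related Work

*Regularity in queues and sampling:* Regular inputs minimize delay in many queueing systems [2, 3, 4]. In spatial language these are results about unidirectional service. Our regular placement is systematic sampling, which Hájek [5] showed to be optimal for estimating a total under convex correlations. Ameen et al. [6] prove a different uniformity principle for spatial matching, in which locations are random and service ranges are equalized. We know of no earlier theorem comparing all placements under optimal bidirectional allocation.

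*Matching on the line:* Convex costs admit order-preserving optimal matchings. Concave costs admit nested ones, which decompose into alternating chains [7, 8, 9]. In these two cases Theorem 1 can be derived from the known structure. An optimal matching for an S-shaped cost need have neither structure, and we use a price argument instead. Algorithms for capacitated location with Monge costs or on paths, for a single known demand, appear in [10, 11].

*Random matching with spare supply:* Zhai et al. [12] give approximate formulas for the mean distance in unbalanced matching on a line. Huesmann and Sturm [13] construct the optimal transport from part of Lebesgue measure to a Poisson process and give conditions for its cost to be finite.

*Sticky particles:* The blocks of Section 6.2 are the clusters of a one-dimensional gravitating gas. Their connection with additive coalescence is known [14, 15], and Vysotsky [16] found their density. We therefore claim no novelty for the block statistics, only for the resulting cost formula. Our derivation adapts Pollak's circle argument for parking functions [17], and the quantity averaged on the circle is a rescaling of Watson's statistic [18].

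## 3 Technical Preliminaries

Users form a finite multiset $R\subset\mathbb R$ and servers form a locally finite multiset $S\subset\mathbb R$. Allocating a user at $r$ to a server at $s$ costs $f(s-r)$. Let $C(R,S)$ be the least total cost of allocating all users to distinct servers, with $C(R,S)=\infty$ if there are too few servers.

We write $X+X'$ for the union of multisets, and $kX$ for $X$ with each point repeated $k$ times. Thus $C(R,cS)$ is the optimal cost when servers have capacity $c$. Restricting and combining allocations gives

$$C(R+R',S)\ge C(R,S)+C(R',S),\tag{1}$$

$$C(R+R',S+S')\le C(R,S)+C(R',S').\tag{2}$$

List a multiset $X$ in nondecreasing order, using consecutive integers as indices. Its *classes modulo $k$* are $X^{k,1},\dots,X^{k,k}$, where $X^{k,a}$ consists of the points with index congruent to $a$ modulo $k$.

### 3.1 Cost models

**Definition 1.** A function $T:[0,\infty)\to[0,\infty)$ is *S-shaped* if it is continuous and nondecreasing, $T(0)=0$, and for some $b\in[0,\infty]$ it is convex on $[0,b]$ and concave on $[b,\infty)$. A cost $f$ on $\mathbb R$ is *S-shaped* if both $d\mapsto f(d)$ and $d\mapsto f(-d)$ are S-shaped. It is *admissible* if it is a pointwise limit, in $[0,\infty]$, of S-shaped costs.

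For every $\beta>0$, the power $d^\beta$, the capped cost $\min(d^\beta,1)$ and the outage probability $1-e^{-d^\beta}$ are S-shaped. The coverage cost $\mathbf 1(|x|>\ell)$ is admissible. So are the unidirectional costs, which are S-shaped to the right of $0$ and infinite to its left.

An admissible cost is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Hence $C(R,S)$ has the following *locality* property. It is a minimum over allocations that use only the servers in $[\min R,\max R]$ and the $|R|$ nearest servers on each side of this interval.

### 3.2 Server placements

A *placement* is a random locally finite multiset $S$, independent of the users. Its *profile* is the measure $\nu(A)=\mathbb E|S\cap A|$, which we assume to be locally finite and non-atomic. The placement has *density* $\mu$ if $\nu$ is $\mu$ times Lebesgue measure.

Let $V$ be the continuous function with $V(0)=0$ and $V(y)-V(x)=\nu((x,y])$ for $x<y$. Put

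$$\Lambda_\nu(u)=\{x: V(x)\in u+\mathbb Z\}.$$

For all but countably many $u$, the function $V$ takes each value in $u+\mathbb Z$ at most once.

**Definition 2.** The *regular placement* is $\Lambda_\nu=\Lambda_\nu(U)$, where $U$ is uniform on $(0,1)$. It has profile $\nu$. For density $\mu$ it is the *equidistant placement* $\Lambda_\mu=(U+\mathbb Z)/\mu$.

## 4 Splitting an Optimal Allocation

In this section we show that points can be dealt into classes in cyclic order, and the classes treated separately, at no cost.

**Theorem 1.** *For every admissible cost, finite $R$, locally finite $S$ and integer $k\ge1$,*

$$C(R,kS)=\sum_{a=1}^k C(R^{k,a},S),\tag{3}$$

$$C(kR,S)=\sum_{a=1}^k C(R,S^{k,a}).\tag{4}$$

The proof uses two lemmas. The first says that when two locations charge different prices, the points that prefer the dearer one form an interval.

**Lemma 1.** *Let $f$ be S-shaped, $z,z'\in\mathbb R$ and $t\ge0$. Then $\{x: f(x-z)-f(x-z')>t\}$ is an interval, possibly empty.*

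*Proof.* See Appendix A.1. ∎

**Lemma 2.** *Let $f$ be S-shaped, and take points $x_1\le\dots\le x_n$ and $z_1,\dots,z_m$. Consider matchings with $\min(n,km)$ pairs in which each $x_i$ is used at most once and each $z_j$ at most $k$ times. A pair costs $f(x_i-z_j)$. In some such matching of minimum cost, the indices $i$ matched to any one $z_j$ are distinct modulo $k$.*

*Proof.* By a perturbation (Appendix A.2), we may assume that $x_1<\dots<x_n$ and that the optimal matching is unique. Write $f_{ij}=f(x_i-z_j)$ and take $K>n\max f_{ij}$. Consider the linear program

$$\max\sum_{i,j}(K-f_{ij})t_{ij}\quad\text{subject to}\quad t_{ij}\ge0,\quad \sum_j t_{ij}\le1,\quad\sum_i t_{ij}\le k .$$

Its vertices are integral, so the optimal matching is its unique solution.

A linear program with a finite optimum has a strictly complementary pair of primal and dual solutions [19]. Hence there are $q_i,p_j\ge0$ such that:

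- $f_{ij}+p_j\ge K-q_i$, with equality exactly for the matched pairs;
- $q_i>0$ exactly when $x_i$ is matched;
- $p_j>0$ exactly when $z_j$ is used $k$ times.

In particular, the partner of a matched point $x_i$ is the unique minimizer of $f_{ij}+p_j$ over $j$.

Let $i<i'$ be successive indices matched to $z_j$, and let $i<l<i'$. Monotonicity of $f$ on each half-line gives $f_{lj}\le\max(f_{ij},f_{i'j})$. Therefore $q_l\ge\min(q_i,q_{i'})>0$, and $x_l$ is matched to some $z_h$ with $h\ne j$.

Suppose that $p_h\le p_j$. By Lemma 1, the set

$$\{x:f(x-z_h)-f(x-z_j)>p_j-p_h\}$$

is an interval. It contains $x_i$ and $x_{i'}$ but not $x_l$, which is impossible. So $p_h>p_j\ge0$, and $z_h$ is used $k$ times.

By Lemma 1 again, the set

$$\{x:f(x-z_j)-f(x-z_h)>p_h-p_j\}$$

is an interval. It contains all points matched to $z_h$, including $x_l$, and it contains neither $x_i$ nor $x_{i'}$. Thus all $k$ points matched to $z_h$ lie between $x_i$ and $x_{i'}$.

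The indices strictly between $i$ and $i'$ therefore fall into groups of size $k$, so $i'\equiv i+1\pmod k$. The indices matched to $z_j$ have consecutive residues, and there are at most $k$ of them. Hence their residues are distinct. ∎

*Proof of Theorem 1.* By locality we may replace $S$ by its intersection with a large bounded interval. Every term is then a minimum of finitely many finite sums of values of $f$. The identities thus pass to pointwise limits, and we may assume that $f$ is S-shaped.

In both identities, (2) shows that the left side is at most the right side. For the reverse inequalities we may assume that the left side is finite.

For (3), apply Lemma 2 to the cost $x\mapsto f(-x)$, with the users as the $x_i$ and the servers as the $z_j$. All users are matched, and each server receives at most one user from each class. The matching therefore splits into unit-capacity allocations of the $k$ classes.

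For (4), let the servers be the $x_i$ and the users be the $z_j$. Each user receives $k$ servers with distinct residues, hence exactly one from each class. The matching splits into allocations of $R$ to the $k$ classes of $S$. ∎

## 5 Server Placement for General Requests

### 5.1 Optimality of the regular placement

**Theorem 2.** *Let the cost be admissible, and let $S$ be a placement with locally finite, non-atomic profile $\nu$. For every capacity $c\ge1$ and every finite set of users $R$,*

$$\mathbb E\,C(R,cS)\ge\mathbb E\,C(R,c\Lambda_\nu).\tag{5}$$

*In particular, $\Lambda_\mu$ is optimal among all placements of density $\mu$.*

By conditioning, (5) also holds for any random finite $R$ independent of the servers.

*Proof.* By (3) it suffices to treat $c=1$. We superpose many copies of $S$ and deal the points out again in cyclic order.

Let $S_1,S_2,\dots$ be independent copies of $S$, and let $Y_k=S_1+\dots+S_k$. Index $Y_k$ so that its positive points have positive indices and its other points have nonpositive indices. By (2) and (4),

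$$\frac1k\sum_{l=1}^k C(R,S_l)\ \ge\ \frac1kC(kR,Y_k)\ =\ \int_0^1 C\big(R,Y_k^{k,\lceil ku\rceil}\big)\,du.\tag{6}$$

Put $V_k(x)=|Y_k\cap(0,x]|/k$ for $x\ge0$, and $V_k(x)=-|Y_k\cap(x,0]|/k$ for $x<0$. A point of $Y_k$ with index $i$ is at most $x$ exactly when $i\le kV_k(x)$. By the strong law of large numbers, almost surely $V_k\to V$ at every rational point and at $\pm\infty$. Fix such an outcome.

Discard each $u$ for which one of the following holds:

- $V$ takes a value of $u+\mathbb Z$ twice;
- $V(-\infty)$ or $V(\infty)$ lies in $u+\mathbb Z$;
- $f$ is discontinuous at $s-r$ for some $s\in\Lambda_\nu(u)$ and $r\in R$.

Only countably many $u$ are discarded, because $V$ is monotone and $f$ is monotone on each half-line.

Take any remaining $u$ and any integer $j$. If $V(-\infty)<u+j<V(\infty)$, the point of $Y_k$ with index $\lceil ku\rceil+kj$ exists for large $k$ and converges to $V^{-1}(u+j)$. Otherwise it does not exist for large $k$. By locality, the integrand in (6) converges to $C(R,\Lambda_\nu(u))$.

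The left side of (6) has expectation $\mathbb E\,C(R,S)$ for every $k$. Fatou's lemma now gives (5). ∎

### 5.2 Necessity of the cost condition

**Theorem 3.** *Let $T$ be continuous and nondecreasing on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $T(0)=0$. Let $f(x)=T(|x|)$. If $T$ is not S-shaped, then (5) fails for some profile, with two users and $c=1$.*

*Proof.* The derivative $T'$ is not unimodal. So there are $0<x_2<x_3<x_4$ with $T'(x_3)<\min(T'(x_2),T'(x_4))$. Put $x_1=-1$, $g(x)=f(x)-f(x-d)$ and $g_i=g(x_i)$. For small $d>0$,

$$g_1\le0\le g_3<\min(g_2,g_4).$$

Take $R=\{0,d\}$. For two servers,

$$C(R,\{x,x'\})=f(x)+f(x')-\max(g(x),g(x')).$$

Let $\nu$ spread mass $1/2$ uniformly over an $\varepsilon$-neighborhood of each $x_i$. The regular placement uses the neighborhoods of $\{x_1,x_3\}$ or those of $\{x_2,x_4\}$, each with probability $1/2$. Another placement with the same profile uses those of $\{x_1,x_2\}$ or those of $\{x_3,x_4\}$. As $\varepsilon\to0$, the first expected cost minus the second tends to $(\min(g_2,g_4)-g_3)/2>0$. ∎

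## 6 Server Placement for Poisson Requests

Let $R$ now be a Poisson process of density $\lambda$, and let $S$ be a stationary placement of density $\mu$. Put $\rho=\lambda/\mu$ and assume $0<\rho<c$. Let $f(x)=T(|x|)$ with $T$ S-shaped. The optimal cost per user is

$$\overline T(S)=\lim_{L\to\infty}\frac{\mathbb E\,C(R\cap[0,L],cS)}{\lambda L}.$$

The limit exists in $[0,\infty]$ because the numerator is superadditive in $L$, by (1).

We use the ballot theorem [20] in the following form. If $0<r_1<r_2<\cdots$ is a Poisson process of density $\lambda<v$, then

$$\mathbb P(r_i\ge i/v\text{ for all }i\ge1)=1-\lambda/v.\tag{7}$$

### 6.1 The penalty for irregular placement

Let $\delta(S)=\mathbb E\,C(\{0\},S)-\mathbb E\,C(\{0\},\Lambda_\mu)\ge0$ be the extra cost that $S$ imposes on a lone user.

**Theorem 4.** *Under the assumptions of this section,*

$$\overline T(S)\ge\overline T(\Lambda_\mu)+(1-\rho/c)^2e^{-\rho}\,\delta(S).\tag{8}$$

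*If $T$ is strictly increasing, then $\delta(S)=0$ only when $S$ has the law of $\Lambda_\mu$. For $T(d)=d^\beta$ with $\beta>0$, the equidistant placement is the unique optimal stationary placement of density $\mu$.*

*Proof.* Rescale so that $\mu=1$. Call a user *isolated* if, for each $i\ge1$, the $i$th user on either side of it is at distance at least $1/2+i/c$. By (7), isolated users have density $\lambda(1-\rho/c)^2e^{-\rho}$.

Let $Q$ be a class modulo $c$ of $R\cap[0,L]$. Let $I$ be its set of isolated users, and put $Q'=Q\setminus I$. For $r\in I$, the $j$th point of $Q$ on either side of $r$ is at distance at least $j+1/2$.

Among the optimal allocations of $Q'$ to $\Lambda_1$, choose one of least total distance. No request in it starts at or passes an idle server.

Fix $r\in I$, and let $s$ be the server with $|s-r|<1/2$, which exists almost surely. Suppose that $s$ is used, and let $s-k-1$ and $s+l+1$ be the nearest idle servers on its two sides. The $k+l+1$ servers between them are used by users lying between them, and hence lying in $(r-k-3/2,\ r+l+3/2)$. But this interval contains at most $k+l$ points of $Q'$. So $s$ is idle.

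Distinct isolated users have distinct nearest servers. Therefore

$$C(Q,\Lambda_1)\le C(Q',\Lambda_1)+\sum_{r\in I}C(\{r\},\Lambda_1).$$

By (1), the opposite inequality holds with $S$ in place of $\Lambda_1$. Averaging over the servers and applying Theorem 2 to $Q'$ gives

$$\mathbb E[C(Q,S)\mid R]\ge\mathbb E[C(Q,\Lambda_1)\mid R]+|I|\,\delta(S).$$

Sum over the classes using (3), take expectations, divide by $\lambda L$ and let $L\to\infty$. This proves (8).

Next, we have

$$\delta(S)\ge\int_0^\infty\Big(\mathbb P(S\cap[-t,t]=\emptyset)-(1-2t)_+\Big)\,dT(t),$$

and the integrand is nonnegative by Markov's inequality. Suppose that $T$ is strictly increasing and $\delta(S)=0$. Then the probability vanishes for every $t>1/2$, so by stationarity $S$ has no gap longer than $1$. Each interval $(x,x+1]$ then contains at least one server. It contains one on average, so it contains exactly one almost surely. Thus $S$ is a translate of $\mathbb Z$, and stationarity makes the offset uniform.

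For uniqueness it remains to check that $\overline T(\Lambda_1)<\infty$ for power costs. Under the Move to Right policy of [1], users in left-to-right order take the nearest available server to their right. The $n$th user then travels at most

$$1+\max_{i\ge0}\big(i/c-(r_n-r_{n-i})\big).$$

This is bounded by one plus the supremum of a random walk with negative drift and steps bounded above, which has an exponential tail. ∎

For example, take $T(d)=d$ and renewal servers whose gaps have variance $\sigma_X^2$. Then $\delta(S)=\mu\sigma_X^2/4$, so the expected request distance exceeds the optimum by at least $(1-\rho/c)^2e^{-\rho}\mu\sigma_X^2/4$.

### 6.2 Expected squared request distance

**Theorem 5.** *For Poisson users with $\lambda<\mu$, unit capacities and $T(d)=d^2$,*

$$\overline T(\Lambda_\mu)=\frac1{12(\mu-\lambda)^2}.$$

Move to Right with Poisson servers has mean squared request distance $2/(\mu-\lambda)^2$ [1]. Optimizing both placement and allocation thus gains a factor of exactly $24$ at every load.

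For the proof we rescale so that $\mu=1$ and $\lambda=\rho$. We first average over the offset of the servers.

**Lemma 3.** *For users $r_1\le\dots\le r_n$ and quadratic cost,*

$$\mathbb E\,C(\{r_i\},\Lambda_1)=\frac n{12}+\min\Big\{\sum_i(r_i-y_i)^2:\ y_{i+1}-y_i\ge1\text{ for all }i<n\Big\}.\tag{9}$$

*Proof.* Given a feasible $y$, allocate user $i$ to the server in $[y_i-\frac12,y_i+\frac12)$. These servers are distinct, and each is uniform on its interval. So the left side is at most the right side.

Conversely, choose an order-preserving optimal allocation $s_1(U)<\dots<s_n(U)$, which exists by convexity. The vector $y_i=\mathbb E\,s_i(U)$ is feasible. Since $\mathbb P(s_i(U)\in A)\le\mathbb E|\Lambda_1\cap A|$, the law of $s_i(U)$ has density at most $1$, and hence variance at least $1/12$. Thus $\mathbb E(s_i(U)-r_i)^2\ge(r_i-y_i)^2+1/12$. ∎

#### 6.2.1 Blocks

Blocks play the role that busy cycles play for unidirectional policies. For $B=\{r_1<\dots<r_n\}$ with mean $\bar r$, put

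$$a=\bar r-\tfrac n2,\qquad y_i=a+i-\tfrac12,\qquad e_i=r_i-y_i .$$

The *deviations* $e_i$ sum to zero. Call $B$ a *block* if $e_1+\dots+e_k\ge0$ for every $k$. Its *interval* is $[a,a+n]$ and its *cost* is $h(B)=n/12+\sum e_i^2$. Since $e_1\ge0\ge e_n$, a block lies in the interior of its interval. A *decomposition* of a set is a partition into blocks with pairwise disjoint intervals.

**Lemma 4.** *Every finite set has a unique decomposition, and (9) is the sum of its block costs. Almost surely, every subset of the Poisson process $R$ also has a unique decomposition.*

*Proof.* See Appendix A.3. ∎

**Lemma 5.** *Let $A_n\subset\mathbb R^n$ consist of the vectors whose coordinates, in any order, form a block with $a\in[0,n)$. Then $A_n$ has volume $n^n$, and the average of $h$ over $A_n$ is $n^2/12$.*

*Proof.* We show that reduction modulo $n$ is, up to null sets, a bijection from $A_n$ to the torus $(\mathbb R/n\mathbb Z)^n$.

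Given a point of the torus with distinct coordinates, list their representatives as $0\le r_1<\dots<r_n<n$. Extend this list by $r_{i+n}=r_i+n$. Put $e_i=r_i-i-\gamma$, where $\gamma$ is chosen so that $e_1+\dots+e_n=0$. Both $(e_i)$ and its sequence of partial sums have period $n$.

A block of size $n$ has diameter less than $n$. So any block that reduces to the given point is a window $\{r_{k+1},\dots,r_{k+n}\}$, and its deviations are $e_{k+1},\dots,e_{k+n}$. This window is a block exactly when the partial sums are minimal at $k$. Outside a null set, this determines $k$ modulo $n$. Replacing $k$ by $k+n$ translates the window by $n$, so exactly one such block has $a\in[0,n)$.

The bijection is piecewise a translation, so $A_n$ has volume $n^n$. Moreover, the average of $h$ is $n/12+\mathbb E\sum_{i=1}^n e_i^2$, where the $r_i$ are the order statistics of $n$ uniform points in $[0,n)$. For these,

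$$\mathbb E\,r_i=\frac{ni}{n+1},\qquad \operatorname{Var}r_i=\frac{n^2\,i(n+1-i)}{(n+1)^2(n+2)},\qquad\operatorname{Var}\bar r=\frac n{12}.$$

It follows that

$$\begin{aligned}\mathbb E\sum_i e_i^2&=\sum_i\operatorname{Var}r_i-n\operatorname{Var}\bar r+\sum_i(\mathbb E e_i)^2\\&=\frac{n^3}{6(n+1)}-\frac{n^2}{12}+\frac{n(n-1)}{12(n+1)}=\frac{n(n-1)}{12}.\end{aligned}$$

Adding $n/12$ completes the proof. ∎

#### 6.2.2 Proof of Theorem 5

A given block $B$ belongs to the decomposition of $R\cup B$ exactly when its interval $[a,a+n]$ meets no interval in the decomposition of $R$. This is the intersection of three independent events:

- $R$ has no point in $[a,a+n]$;
- all intervals in the decomposition of $R\cap(-\infty,a)$ lie in $(-\infty,a)$;
- all intervals in the decomposition of $R\cap(a+n,\infty)$ lie in $(a+n,\infty)$.

Its probability is therefore $\theta e^{-\rho n}$, where $\theta$ depends on neither $a$ nor $n$.

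The multivariate Mecke formula [21] states that, for measurable $\psi\ge0$,

$$\mathbb E\sum_{B\subset R,\ |B|=n}\psi(B,R)=\frac{\rho^n}{n!}\int_{\mathbb R^n}\mathbb E\,\psi(x,R\cup x)\,dx.$$

Together with Lemma 5, it shows that blocks of size $n$ in the decomposition of $R$ have density

$$b_n=\theta\,\frac{n^{n-1}}{n!}(\rho e^{-\rho})^n$$

and mean cost $n^2/12$.

The tree function $\tau(z)=\sum_{n\ge1}n^{n-1}z^n/n!$ satisfies $\tau=ze^\tau$ and $\tau(\rho e^{-\rho})=\rho$. Applying $z\,d/dz$ once and twice gives

$$\sum_n nb_n=\frac{\theta\rho}{1-\rho},\qquad\sum_n n^2b_n=\frac{\theta\rho}{(1-\rho)^3}.$$

Every user lies in exactly one block, so by stationarity the first sum equals $\rho$. Hence $\theta=1-\rho$, and the block cost per unit length is

$$\kappa=\frac1{12}\sum_n n^2b_n=\frac{\rho}{12(1-\rho)^2}.$$

It remains to compare $\kappa$ with the finite problems. The points $y_i$ of the blocks, restricted to the users in $[0,L]$, are feasible in (9). By stationarity this gives the upper bound below. Applying (1) to the blocks whose intervals lie in $[0,L]$ gives the lower bound:

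$$\frac1{12}\sum_n n^2b_n(L-n)_+\ \le\ \mathbb E\,C(R\cap[0,L],\Lambda_1)\ \le\ \kappa L.$$

Divide by $\rho L$ and let $L\to\infty$ to obtain $\overline T(\Lambda_1)=1/(12(1-\rho)^2)$. Rescaling distances by $1/\mu$ proves the theorem. ∎

## 7 Discussion of Server Placement

### 7.1 A cost for which paired servers are better

The profile in Theorem 3 is not uniform. Equal spacing can also lose to a stationary placement. Take $c=\mu=1$, three users at $0$, one user at $1/2$, and the two-step cost

$$T(d)=\mathbf 1(d>1/2)+\mathbf 1(d>3/2).$$

For $0<v<1/2$, a server at $v+m/2$ has the following costs.

| $m$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | other |
|---|---|---|---|---|---|---|---|---|
| user at $0$ | 1 | 1 | 0 | 0 | 1 | 1 | 2 | 2 |
| user at $1/2$ | 2 | 1 | 1 | 0 | 0 | 1 | 1 | 2 |

The equidistant placement uses either all even $m$, with optimal cost $4$, or all odd $m$, with optimal cost $3$. Its expected cost is $7/2$.

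The placement $2U+\{0,\frac12\}+2\mathbb Z$ is stationary and has density $1$. It uses two consecutive residues of $m$ modulo $4$. Each of the four choices admits an allocation of cost $3$.

### 7.2 Choosing sites for uncertain demand

Suppose that servers of capacity $c$ must be installed at $m$ of the sites $s_1<\dots<s_M$. The users are $R_\omega$ with probability $\pi_\omega>0$, for finitely many scenarios $\omega$, each with $|R_\omega|\le cm$. We seek the set $S$ that minimizes $\sum_\omega\pi_\omega C(R_\omega,cS)$. Consider the linear program

$$\begin{aligned}\min\quad&\sum_\omega\pi_\omega\sum_{r\in R_\omega}\sum_j f(s_j-r)\,t^\omega_{rj}\\ \text{subject to}\quad&0\le x_j\le1,\qquad\sum_jx_j=m,\qquad t^\omega_{rj}\ge0,\qquad\sum_jt^\omega_{rj}=1,\\&\sum_{r\in R_\omega^{c,a}}t^\omega_{rj}\le x_j\qquad\text{for all }\omega,a,j.\end{aligned}$$

**Corollary 1.** *For an S-shaped cost and rational coefficients, this program has the same value as the site selection problem. Given a rational optimal solution, it is optimal to choose the sites $j$ with*

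$$\lfloor x_1+\dots+x_j\rfloor>\lfloor x_1+\dots+x_{j-1}\rfloor.$$

*Hence the problem is solvable in polynomial time.*

*Proof.* By (3), the program is a relaxation of the problem. Take a rational optimal solution with common denominator $k$, and let $Y$ contain $kx_j$ copies of $s_j$. For each $\omega$ and $a$, the integers $kt^\omega_{rj}$ define an allocation of $kR_\omega^{c,a}$ to $Y$.

By (4) and (3), the classes $Y^{k,1},\dots,Y^{k,k}$ have average objective value at most the value of the program. Each class consists of $m$ distinct sites, because $|Y|=km$ and $kx_j\le k$. No class can do better than the relaxation, so every class is optimal. When $Y$ is indexed from $1$, the stated rule selects $Y^{k,k}$. ∎

## 8 Conclusion

For S-shaped costs and equal capacities, equidistant servers with a random offset are optimal among all placements of the same density, whatever the finite set of users. For Poisson users we bounded the loss from any other stationary placement, and we found the optimal quadratic cost for unit capacities.

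Two questions remain. We have not characterized the costs for which optimality holds at uniform density alone. Our results also concern optimal allocation, and they do not identify the best placement for the Gale–Shapley or Nearest Neighbor policies.

## References

[1] N. K. Panigrahy, P. Basu, P. Nain, D. Towsley, A. Swami, K. S. Chan, K. K. Leung. Resource allocation in one-dimensional distributed service networks with applications. arXiv:2011.04893, 2020.

[2] B. Hajek. The proof of a folk theorem on queuing delay with applications to routing in networks. *J. ACM* 30, 1983.

[3] B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.* 10, 1985.

[4] E. Altman, B. Gaujal, A. Hordijk. Multimodularity, convexity, and optimization properties. *Math. Oper. Res.* 25, 2000.

[5] J. Hájek. Optimum strategy and other problems in probability sampling. *Časopis Pěst. Mat.* 84, 1959.

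[6] T. Ameen, F. Sentenac, S. H. Yu. A uniformity principle for spatial matching. arXiv:2601.13426, 2026.

[7] R. J. McCann. Exact solutions to the transportation problem on the line. *Proc. R. Soc. Lond. A* 455, 1999.

[8] J. Delon, J. Salomon, A. Sobolevski. Local matching indicators for transport problems with concave costs. arXiv:1102.1795, 2011.

[9] A. E. Holroyd, S. Janson, J. Wästlund. Minimal matchings of point processes. arXiv:2012.07129, 2020.

[10] A. Paul, D. P. Williamson. Easy capacitated facility location problems, with connections to lot-sizing. arXiv:2001.02727, 2020.

[11] O. Tsidulko. Facility location problem with soft uniform capacities on paths and trees. arXiv:2612.03327, 2026.

[12] Y. Zhai, S. Shen, Y. Ouyang. Average distance of random bipartite matching in discrete networks. arXiv:2409.18292, 2024.

[13] M. Huesmann, K.-T. Sturm. Optimal transport from Lebesgue to Poisson. *Ann. Probab.* 41, 2013.

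[14] J. Bertoin. Self-attracting Poisson clouds in an expanding universe. *Comm. Math. Phys.* 232, 2002.

[15] C. Giraud. Gravitational clustering and additive coalescence. *Stochastic Process. Appl.* 115, 2005.

[16] V. V. Vysotsky. Clustering in a stochastic model of one-dimensional gas. *Ann. Appl. Probab.* 18, 2008.

[17] D. Foata, J. Riordan. Mappings of acyclic and parking functions. *Aequationes Math.* 10, 1974.

[18] G. S. Watson. Goodness-of-fit tests on a circle. *Biometrika* 48, 1961.

[19] A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[20] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[21] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

## Appendix

### A.1 Proof of Lemma 1

The set is empty if $z=z'$. Otherwise, translation and reflection allow us to take $z=0$ and $z'=d>0$. Put $g(x)=f(x)-f(x-d)$. Since $g\le0$ on $(-\infty,0]$, it suffices to show that $g$ is first nondecreasing and then nonincreasing on $[0,\infty)$.

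Let $f$ be convex on $[0,b]$ and concave on $[b,\infty)$.

- On $[0,d]$, $f(x)$ is nondecreasing and $f(x-d)$ is nonincreasing, so $g$ is nondecreasing.
- If $b>d$, convexity makes $g$ nondecreasing on $[d,b]$. This settles the case $b=\infty$.
- On $[\max(b,d),\,b+d]$, $g$ is a concave function minus a convex one, so it is concave.
- On $[b+d,\infty)$, concavity makes $g$ nonincreasing.

A concave function on an interval is first nondecreasing and then nonincreasing. Since $g$ is continuous, the claim follows. ∎

### A.2 The perturbation in Lemma 2

There are finitely many matchings, and the required property depends only on indices. If a matching is optimal along a convergent sequence of cost matrices, it is optimal in the limit. It is therefore enough to prove the lemma for matrices arbitrarily close to $(f_{ij})$.

By continuity of $f$, we may first move the points so that $x_1<\dots<x_n$ and the $nm$ differences $x_i-z_j$ are distinct and nonzero.

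Let $b_+$ and $b_-$ be the values of $b$ for the two sides of $f$. The S-shaped costs that admit these same values form a convex cone $\mathcal K$. For $0\le t\le b_+$, the ramp $(x-t)_+$ lies in $\mathcal K$. For $t>b_+$, it equals $x_+-\min(x_+,t)$, a difference of two members of $\mathcal K$. The reflected ramps are treated in the same way.

These ramps span all functions on any finite set of nonzero reals. Hence there are $f_1,\dots,f_{nm}\in\mathcal K$ whose cost matrices form a basis of $\mathbb R^{n\times m}$. For positive $\varepsilon_l$, the cost $f+\sum_l\varepsilon_lf_l$ is S-shaped. Distinct matchings have distinct costs unless the vector $\varepsilon$ lies on one of finitely many hyperplanes. We choose $\varepsilon$ arbitrarily small and off these hyperplanes. ∎

### A.3 Proof of Lemma 4

*Finite sets.* The minimizer in (9) is unique by strict convexity. Group its coordinates into maximal runs with $y_{i+1}-y_i=1$. A whole run can be shifted slightly in either direction, so the differences $r_i-y_i$ sum to zero over the run. An initial part of a run can be shifted slightly to the left, so their partial sums are nonnegative. The runs are therefore blocks, and maximality makes their intervals disjoint.

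Conversely, take a block with points $y_i$, and any competitor $y_i+\Delta_i$ whose spacings are at least $1$. Then $\Delta_i$ is nondecreasing in $i$, and summation by parts gives

$$\sum_i(e_i-\Delta_i)^2-\sum_ie_i^2=\sum_i\Delta_i^2+2\sum_{k<n}(e_1+\dots+e_k)(\Delta_{k+1}-\Delta_k)\ge0.$$

So the points $y_i$ of any decomposition are feasible in (9) and optimal within each block. They must form the unique minimizer, and the blocks must be its maximal runs.

*Subsets of $R$.* Call an integer $z\notin R$ a *cut* if, for every $j\ge1$, the $j$th point of $R$ on either side of $z$ is at distance at least $j$. By (7), each integer is a cut with probability $(1-\rho)^2>0$. By ergodicity, there are almost surely cuts arbitrarily far in both directions.

Let $z$ be a cut, and let $B\subset R$ be a block of size $n$ with $k$ points to the left of $z$. Then

$$e_i\le z-a-k-\tfrac12\quad(i\le k),\qquad e_i\ge z-a-k+\tfrac12\quad(i>k).$$

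The first $k$ deviations have a nonnegative sum, and the others have a nonpositive sum. Hence $k\ge1$ forces $z-a\ge k+\frac12$, while $k\le n-1$ forces $z-a\le k-\frac12$. So either $k=0$ and $z<a$, or $k=n$ and $z>a+n$.

Thus the interval of a block contained in $R$ never contains a cut. A decomposition of a subset of $R$ is therefore the same as a decomposition of each of its finite pieces between successive cuts. Existence and uniqueness follow from the finite case. ∎
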